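# Learning a zero-sum repeated game with random pay-offs: the price of a small memory that the opponent can read

Claude

*Autonomous unpublished manuscript*

A player who sees only its own actions and random pay-offs can approach the value of an unknown $N\times N$ zero-sum game in polynomial time by storing one number per action. This paper studies stochastic automata with a smaller memory of $M$ bits. The opponent knows the game and the design of the automaton, and has unlimited computing power. Let $\varepsilon\le 2^{-8}$ and $C\varepsilon^{-2}\ln^2N\le M\le N^{1-\delta}$, where $\delta>0$ is fixed and $N$ is large. If the opponent can read the state, the optimal worst-case time for bringing the expected average pay-off within $\varepsilon$ of the value is shown to be $N^{\Theta(\varepsilon^{-2}\ln N)}$. Up to the constant in the exponent, no such automaton improves on exhaustive search. For schemes with a deterministic update, the lower bound holds even if the opponent observes only the pay-offs. If the state is concealed and $C\varepsilon^{-2}\ln^6N\le M\le N$, then $O(N^2/\varepsilon)$ stages suffice.

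## 1. Introduction

The theory of learning automata asks how simple a device can be and still learn to act well. Zero-sum games were among its first test cases (Krinskii 1966). Baños (1968) showed that the value of an unknown game can be secured from realized pay-offs alone. By Auer et al. (2002), $O(\varepsilon^{-2}N\ln N)$ stages suffice for accuracy $\varepsilon$ with $N$ actions. Poznyak and Najim (2001) equipped the Bush–Mosteller scheme with a normalization of the pay-offs and optimized its adaptation rate when both players agree to use it. Nearly optimal rates for the current strategies in such self-play are now available (Fiegel et al. 2026).

The last three procedures share two features. They store a number for every action, and they update these numbers deterministically, so that an observer of the play can reconstruct them. The first feature looks wasteful. An $N\times N$ game has an $\varepsilon$-optimal strategy with only $O(\varepsilon^{-2}\ln N)$ actions in its support (Althöfer 1994, Lipton and Young 1994). A very small automaton can try all such strategies in turn, but it needs $N^{O(\varepsilon^{-2}\ln N)}$ stages. Can an automaton be both small and fast?

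The closest earlier work concerns regret minimization with bounded memory (Srinivas et al. 2022, Peng and Zhang 2023). For pay-off sequences fixed in advance, polylogarithmic memory suffices, both with full information (Peng and Rubinstein 2023) and with realized pay-offs only (Braverman et al. 2026). Peng and Rubinstein also showed that about $\sqrt N$ bits are necessary against an opponent who reacts to past actions, and order $N$ bits against one who sees the mixed strategy. Their opponents use superpolynomially many pay-off vectors, and they asked what happens under structural restrictions. In an $N\times N$ game a small memory does suffice to secure the value, so the question becomes one of time.

Adversaries who read the state were studied for data streams by Ajtai et al. (2022). Superpolynomial lower bounds on learning time under a memory constraint are known for parity problems with independent samples (Raz 2016, Kol et al. 2017). We know of no such bound for matrix games, where a stationary opponent is easy to handle with little memory.

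This paper shows that a scheme can be fast after giving up the first feature only if it also gives up the second. The setting is as follows.

**Assumption 1:** The learner is a stochastic automaton with at most $2^M$ states. Its rules may vary with time and may be arbitrarily hard to compute.

**Assumption 2:** The learner observes its own action and pay-off. It knows the size of the game, but neither the matrix nor the opponent's actions.

**Assumption 3:** There is no agreement between the players. The opponent knows the matrix and the learner's rules, and has unlimited computing power.

For $N\times N$ games and $\varepsilon\le2^{-8}$, the contributions are the following. Here $c$ and $C$ are positive absolute constants.

(i) Let $\varepsilon^{-2}\ln^2N\le M\le N/C$. If the opponent reads the state, every automaton needs at least $\exp\{c\varepsilon^{-2}\ln^2(N/M)\}$ stages in some game.

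(ii) For automata with a deterministic update, the same bound holds against an opponent who sees only the pay-offs.

(iii) For $C\varepsilon^{-2}\ln^2N\le M\le N^{1-\delta}$ and large $N$, exhaustive search attains this bound up to a factor in the exponent that depends only on $\delta$.

(iv) If the state is concealed and $C\varepsilon^{-2}\ln^6N\le M\le N$, then $CN^2/\varepsilon$ stages suffice, even when the opponent sees the current mixed strategy.

The main result is (i). Its difficulty is that the optimal actions are profitable on average at every stage, whatever the opponent does. The opponent must stop this evidence from accumulating in the state, however the state encodes it. We first drive the automaton by a random sign vector that is too long to be memorized. At each stage the vector is corrected in a few coordinates so that it becomes independent of the state. We then plant the optimal actions by tilting its distribution, and replace it by its conditional mean given the state. This mean is short enough to be produced in a game with few columns.

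The problem is stated in §2 and the lower bound is proved in §3. Two adaptive algorithms are described in §4 and analysed in §5. Open questions are collected in §6.

## 2. Problem setting

Throughout, $2\le N\le N'$ and $0<\varepsilon\le2^{-8}$. The constants $c$ and $C$ may change from line to line.

**Definition 1:** A game is a matrix $V=[v_{ij}]\in[0,1]^{N\times N'}$. Its value is $v^*=\max_p\min_q p^TVq$, where $p$ and $q$ range over the mixed strategies of the learner (rows) and of the opponent (columns).

**Definition 2:** An $M$-bit automaton has at most $2^M$ states, an initial distribution, output distributions $\pi_t(\cdot\mid\sigma)$ on the rows, and transition distributions $\tau_t(\cdot\mid\sigma,i,\xi)$ on the states. It has a *deterministic update* if the initial distribution and all transition distributions are point masses.

At stage $t$ the automaton is in state $\sigma_t$ and has the mixed strategy $p_t=\pi_t(\cdot\mid\sigma_t)$. The opponent chooses a column $j_t$, and a row $i_t$ is drawn independently from $p_t$. The learner receives $\xi_t\in[0,1]$, and $\sigma_{t+1}$ is drawn from $\tau_t(\cdot\mid\sigma_t,i_t,\xi_t)$.

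**Definition 3:** The state is *concealed* if the opponent's information at stage $t$ consists of the past actions and pay-offs together with $p_1,\dots,p_t$. It is *open* if this information also includes $\sigma_1,\dots,\sigma_t$.

**Assumption 4:** The conditional law of $\xi_t$, given the past and $(i_t,j_t)$, depends only on the opponent's information and on $(i_t,j_t)$. Its mean is $v_{i_tj_t}$.

Write $\Phi_n=n^{-1}\sum_{t\le n}\xi_t$ for the averaged pay-off.

**Definition 4:** The adaptation time is the least $n_0$ for which some $M$-bit automaton guarantees

$$E\,\Phi_n\ge v^*-\varepsilon\qquad\text{for all } n\ge n_0 \tag{1}$$

in every $N\times N'$ game, for every opponent and all pay-off laws satisfying assumption 4. It is denoted by $T_{\rm open}$ or $T_{\rm conc}$, according to the opponent's information.

## 3. Lower bound for an open state

In this section we assume that

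$$\varepsilon^{-2}\ln N\ln N'\le M\le N/C_0, \tag{2}$$

where $C_0$ is a sufficiently large absolute constant. Put

$$m=\lfloor\sqrt{NM}\rfloor,\quad R=\frac mM,\quad h=\sqrt{mM},\quad \ell=\frac18\ln\frac{N'}M,\quad k=\lfloor2^{-18}\ell\varepsilon^{-2}\rfloor .$$

By increasing $C_0$ we can make $R$, $\ell$ and $k$ larger than any prescribed constant. Also, $k\log_2m\le M$ by (2).

Only the first $m$ rows will matter, and vectors in $\mathbb R^m$ are extended by zeros to $\mathbb R^N$. The letter $S$ denotes a $k$-element subset of $\{1,\dots,m\}$, and $\bar g_S=k^{-1}\sum_{i\in S}g(i)$. The uniform distribution on $\{-1,1\}^m$ is denoted by $U$.

### 3.1. Games with few columns

The first lemma is a form of a known fact about random polytopes (Giannopoulos and Hartzoulaki 2002, Litvak et al. 2005). We derive it from the net theorem (Blumer et al. 1989). That theorem says that, for a finitely supported probability measure on $\mathbb R^m$ and $0<\beta<1/2$, some set of at most $Cm\beta^{-1}\ln\beta^{-1}$ points of the support meets every closed half-space of measure greater than $\beta$.

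**Lemma 1:** There is a set $\mathcal X\subset\{-1,1\}^m$ with $|\mathcal X|\le Cme^{2\ell}$ whose convex hull contains $u/4$ whenever $\|u\|_\infty\le1$ and $\|u\|_2^2\le\ell$.

**Proof:** Fix such a $u$ and a unit vector $\omega$. Put $a=\langle\omega,u\rangle$ and $X(z)=\langle\omega,z\rangle$. Under $U$ the variable $X$ is symmetric, with $EX^2=1$ and $EX^4\le3$. If $a\le2$, the Paley–Zygmund inequality gives

$$U(X\ge a/4)\ge U(X\ge1/2)\ge3/32 .$$

If $a>2$, consider the product measure with density $\prod_i(1+u(i)z(i))$ relative to $U$. Under it, $X$ has mean $a$ and variance at most one, so $X\ge a/4$ with probability at least $5/9$. The density has second moment at most $e^\ell$. The Cauchy–Schwarz inequality therefore gives $U(X\ge a/4)\ge(5/9)^2e^{-\ell}$.

Thus every closed half-space containing $u/4$ has measure greater than $\beta=e^{-\ell}/12$. Let $\mathcal X$ be a net for this $\beta$. No hyperplane strictly separates $u/4$ from $\mathcal X$. □

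**Definition 5:** A vector $g\in\mathbb R^m$ is *$S$-admissible* if

$$\|g\|_\infty\le1,\qquad\|g\|_2^2\le3k,\qquad\bar g_S\ge1/4 .$$

**Lemma 2:** For every $S$ there is an $N\times N'$ game $V^S$, of value at least $\frac12+2\varepsilon$, with the following property. For each $S$-admissible $g$, the opponent has a mixed strategy $q$ such that

$$(V^Sq)_i=\tfrac12+8\varepsilon g(i),\qquad i=1,\dots,N. \tag{3}$$

**Proof:** The columns are the pairs $(x,a)\in\mathcal X\times\{2\varepsilon,8\varepsilon\}$, and

$$v_{i,(x,a)}=\tfrac12+\tfrac18x(i)+\left(a-\tfrac18\bar x_S\right)\mathbf 1\{i\in S\}.$$

These entries lie in $[0,1]$. Since $m\le\sqrt{N'M}$, the number of columns is at most $CN'(N'/M)^{-1/4}\le N'$. We repeat columns to obtain exactly $N'$. The uniform strategy on $S$ earns $\frac12+a$ against $(x,a)$, which gives the bound on the value.

If $g$ is admissible, lemma 1 applies to $u=256\varepsilon g$. Draw $x\in\mathcal X$ with mean $64\varepsilon g$, and draw $a$ with mean $8\varepsilon\bar g_S\in[2\varepsilon,8\varepsilon]$. Then $a-\frac18\bar x_S$ has mean zero, and (3) follows. □

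### 3.2. An environment that cannot be memorized

Let $d$ be the Hamming distance, and let $A^r$ be the set of points within distance $r$ of $A$. We use two classical facts.

(a) If $U(A)\ge e^{-a}$, then $U(A^r)\ge1-e^{-b}$ for $r\ge\sqrt{m/2}\,(\sqrt a+\sqrt b)$. This is the bounded differences inequality applied to $d(\cdot,A)$ (McDiarmid 1989).

(b) If a distribution $\rho$ satisfies $\rho(A)\le U(A^r)+\beta$ for all $A$, then $\rho$ and $U$ have a coupling in which the distance exceeds $r$ with probability at most $\beta$ (Strassen 1965).

The next lemma is a tail version of the coupling inequality of Marton (1986).

**Lemma 3:** Let $z$ have law $U$, and let the random variable $\sigma$ take at most $2^M$ values. From $(z,\sigma)$ and fresh randomness one can generate a vector $y$ that has law $U$, is independent of $\sigma$, and satisfies

$$P\{d(z,y)>2h\}\le2^{1-M}.$$

**Proof:** The values of $\sigma$ with probability less than $4^{-M}$ have total probability at most $2^{-M}$. For these values, draw $y$ from $U$ independently of $z$.

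For any other value, the conditional law $\rho$ of $z$ satisfies $\rho\le4^MU$. If $\rho(A)\ge2^{-M}$, then $U(A)\ge8^{-M}$, and (a) gives $U(A^{2h})\ge1-2^{-M}$. Hence $\rho(A)\le U(A^{2h})+2^{-M}$ for all $A$, and we draw $y$ from the coupling in (b). In both cases the conditional law of $y$ given $\sigma$ is $U$. □

Now fix an $M$-bit automaton. Call a row $i\le m$ *heavy* at stage $t$ if $\pi_t(i\mid\sigma_t)>1/h$. There are at most $h$ heavy rows.

We define a reference process, with law $P$, by induction on $t$. A vector $z$ is drawn once from $U$, independently of $\sigma_1$. At stage $t$:

1. generate $y_t$ by applying lemma 3 to $(z,\sigma_t)$, and let $\tilde y_t$ be $y_t$ with its heavy coordinates replaced by zero;
2. draw $i_t$ from $\pi_t(\cdot\mid\sigma_t)$, and draw $\xi_t\in\{0,1\}$ with mean $\frac12+8\varepsilon\tilde y_t(i_t)$;
3. draw $\sigma_{t+1}$ by the transition rule of the automaton.

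This process does not involve $S$. Let $Z_t$ consist of the heavy rows and the coordinates in which $y_t$ and $z$ differ. Then

$$P\{|Z_t|>3h\}\le2^{1-M}\qquad\text{for every }t. \tag{4}$$

### 3.3. Planting the optimal actions

Put

$$\varphi_S(z)=\prod_{i\in S}\left(1+\tfrac12z(i)\right),\qquad dP_S=\varphi_S(z)\,dP .$$

Under $P_S$ the coordinates of $z$ in $S$ have mean $\frac12$, while all the conditional rules in steps 1–3 are unchanged. Note that $2^{-k}\le\varphi_S\le(3/2)^k$, however long the process runs.

For states of positive probability define

$$g^S_{t,\sigma}=E_S\{\tilde y_t\mid\sigma_t=\sigma\}.$$

Let $F^S_t$ be the event $|Z_t\cap S|>k/1000$. A state $\sigma$ of positive probability is *regular* for $(S,t)$ if

$$P\{F^S_t\mid\sigma_t=\sigma\}\le4^{-k}.$$

**Lemma 4:** If $\sigma$ is regular for $(S,t)$, then $g=g^S_{t,\sigma}$ is $S$-admissible and

$$\sum_i\pi_t(i\mid\sigma)g(i)\le\frac1{16}. \tag{5}$$

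**Proof:** Let $Q$ and $Q_S$ be the laws of $(z,y_t)$ given $\sigma_t=\sigma$, under $P$ and $P_S$ respectively. Write $y=y_t$ and $F=F_t^S$. Then

$$\frac{dQ_S}{dQ}=\frac{\varphi_S(z)}W\le3^k,\qquad W=E_Q\,\varphi_S(z),$$

and $y$ is uniform under $Q$.

Clearly $\|g\|_\infty\le1$. As $g$ vanishes on the heavy rows, $\|g\|_2^2=E_{Q_S}\langle g,y\rangle$. By Jensen's inequality,

$$e^{\|g\|_2^2}\le E_{Q_S}e^{\langle g,y\rangle}\le3^kE_Qe^{\langle g,y\rangle}\le3^ke^{\|g\|_2^2/2}.$$

Hence $\|g\|_2^2\le2k\ln3\le3k$.

The squared probabilities of the non-heavy rows $i\le m$ sum to at most $1/h$. The left-hand side of (5) is therefore at most $\sqrt{3k/h}\le\sqrt3R^{-1/4}\le1/16$.

It remains to bound $\bar g_S$. Outside $F$ we have

$$3^{-k/1000}\le\frac{\varphi_S(z)}{\varphi_S(y)}\le3^{k/1000}.$$

Since $E_Q\varphi_S(y)=1$, regularity gives

$$W\ge3^{-k/1000}\left(1-(3/2)^k4^{-k}\right)\ge\tfrac12\,3^{-k/1000}.$$

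Let $G$ be the event $\bar y_S<0.4$. Under the density $\varphi_S(y)$ the coordinates of $y$ in $S$ are independent with mean $\frac12$. Hoeffding's inequality gives $E_Q\{\varphi_S(y)\mathbf 1_G\}\le e^{-k/200}$. Consequently, for large $k$,

$$Q_S(F\cup G)\le(3/4)^k+2\cdot9^{k/1000}e^{-k/200}\le0.05 .$$

Outside $F\cup G$, at most $k/1000$ rows of $S$ are heavy, so the mean of $\tilde y_t$ over $S$ is at least $0.399$. Thus $\bar g_S\ge0.95\times0.399-0.05>1/4$. □

**Lemma 5:** For each $t$, the average over all $S$ of $P_S\{\sigma_t\text{ is not regular for }(S,t)\}$ is at most $R^{-k/4000}$.

**Proof:** By the bound $\varphi_S\le(3/2)^k$ and Markov's inequality, this probability is at most $6^kP(F^S_t)$.

Let $Z$ be a fixed set of at most $3h$ rows, and draw the $k$ elements of $S$ at random without replacement. Any specified $r$ draws all fall in $Z$ with probability at most $(3h/m)^r$. Hence $|Z\cap S|>k/1000$ with probability at most $2^k(3R^{-1/2})^{k/1000}$.

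The law $P$ does not depend on $S$. By (4), the average in question is at most

$$6^k\left[2^{1-M}+2^k(3R^{-1/2})^{k/1000}\right].$$

Since $2^{-M}\le m^{-k}\le R^{-k}$, this is at most $R^{-k/4000}$ when $R$ is large. □

### 3.4. The opponent

We now remove the hidden vector. The tool is the observation of Derman and Strauch (1966) that averaging a control over everything except the current state preserves the distribution of the state at each time.

**Theorem 1 — Lower bound:** Assume (2). For every $M$-bit automaton there are an $N\times N'$ game with binary pay-offs and an opponent whose mixed strategy depends only on $(t,\sigma_t)$, such that

$$E\,\xi_t\le v^*-\tfrac54\varepsilon\qquad\text{for all }\ t\le n^*:=\exp\left\{\frac c{\varepsilon^2}\ln\frac NM\,\ln\frac{N'}M\right\}. \tag{6}$$

In particular, $T_{\rm open}\ge n^*$.

**Proof:** We have $\ln R\ge\frac13\ln(N/M)$, $k\ge2^{-22}\varepsilon^{-2}\ln(N'/M)$ and $\ln(4/\varepsilon)\le\varepsilon^{-2}$. So $n^*R^{-k/4000}\le\varepsilon/4$ if $c$ is small and $C_0$ is large. By lemma 5 we can fix $S$ such that

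$$\sum_{t\le n^*}P_S\{\sigma_t\text{ is not regular for }(S,t)\}\le\varepsilon/4. \tag{7}$$

Consider the Markov chain in which the automaton, in state $\sigma$ at stage $t$, receives for row $i$ a binary pay-off of mean $\frac12+8\varepsilon g^S_{t,\sigma}(i)$. Under $P_S$, the row $i_t$ and the vector $\tilde y_t$ are independent given $\sigma_t$. Therefore

$$P_S\{\xi_t=1\mid\sigma_t=\sigma,\ i_t=i\}=\tfrac12+8\varepsilon g^S_{t,\sigma}(i).$$

The chain thus has the same one-step transition probabilities as the state under $P_S$. By induction, it has the same state distribution at each time. By (7), it meets a non-regular state up to time $n^*$ with probability at most $\varepsilon/4$.

Now let the automaton play $V^S$ with binary pay-offs. At a regular state the opponent uses the mixed strategy (3) for $g^S_{t,\sigma}$, which exists by lemmas 2 and 4. At other states it plays arbitrarily. Up to the first non-regular state, the state process has the law of the chain. At a regular state, (5) bounds the expected pay-off by $\frac12+\frac\varepsilon2$. Hence $E\xi_t\le\frac12+\frac34\varepsilon$ for $t\le n^*$, whereas $v^*\ge\frac12+2\varepsilon$. □

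**Corollary 1:** Assume (2), and let the $M$-bit automaton have a deterministic update. Then there are a game and an opponent who observes only the pay-offs such that $E\xi_t<v^*-\varepsilon$ for all $t\le n^*$.

**Proof:** Apply theorem 1 to the automaton which, after playing row $i$, first replaces the pay-off $\xi$ by

$$\xi'=\left(1-\frac\varepsilon{10}\right)\xi+\frac{\varepsilon i}{10N}$$

and then updates as the given automaton does. In the resulting game, pay $\xi'$ instead of $\xi$ to the given automaton. Since $\xi$ is binary, $\xi'$ determines $(i,\xi)$. The opponent can therefore compute the state from the pay-offs. The value and the expected pay-offs each change by at most $\varepsilon/10$. □

## 4. Adaptive algorithms

Both algorithms have an accuracy parameter $\varepsilon$ with $1/\varepsilon$ an integer. Time is divided into *epochs* of $B$ stages. After a fixed number of epochs, called a *cycle*, the algorithm starts afresh.

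### 4.1. Exhaustive search

Put

$$k=\lceil\varepsilon^{-2}\ln N'\rceil,\qquad D=N^k/\varepsilon^2,\qquad B=\lceil\varepsilon^{-2}\ln(D/\varepsilon)\rceil .$$

A cycle has $D$ epochs. The automaton stores a $k$-tuple of rows and an aspiration level $a$. Initially these are the first tuple and $a=1$.

During an epoch it plays a uniformly chosen entry of the tuple at each stage. It sums the pay-offs, each rounded up to a multiple of $\varepsilon$. The epoch *fails* if the sum is less than $aB$, and the automaton then passes to the next tuple. After the last tuple fails, it returns to the first and lowers $a$ by $\varepsilon$.

The update is deterministic and uses $O(k\ln N)$ bits.

### 4.2. Reinforcement with concealed lists

Put

$$\Lambda=\lceil12\ln N'\rceil,\quad K=\frac{\Lambda^4}{\varepsilon^2},\quad\eta=\frac\varepsilon N,\quad w=\frac\Lambda\varepsilon,\quad B=\frac w\eta,\quad\theta=\frac K{wN},$$

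and assume that $K\le N$. A cycle has $N$ epochs, and its length $NB$ lies between $N^2/\varepsilon$ and $N^3$.

Each epoch has a *pool* $A$ of rows, with penalties $G(i)$ that are set to zero at its start. We also imagine a stack of tokens for every row, empty at the start of the cycle. The stacks are not stored. Stage $t$ has three steps.

1. Play $p_t(i)=(1-\varepsilon)r_t(i)+\eta$, where $r_t$ is the distribution on $A$ proportional to $e^{-\eta G(i)}$.
2. Draw a bit $b_t$ with mean $\xi_t$. If $b_t=0$ and $i_t\in A$, add $1/(p_t(i_t)+\eta)$, rounded down to a multiple of $\varepsilon$, to $G(i_t)$.
3. With probability $\eta\xi_t/p_t(i_t)$, put a token on the stack of $i_t$. Then, with probability $\eta(\xi_t+12\varepsilon)$, issue a signal that removes the top token of every non-empty stack.

The automaton stores only samples of the tokens. For $0\le l<\lceil\log_2N\rceil$, divide the cycle into consecutive *periods of level $l$*, each of $2^l$ epochs. Every new token is *marked* at level $l$ with probability $\theta$, independently for each level.

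A token marked at level $l$ enters the list of that level. Its entry records its row and its depth below the top of the stack. The depth is updated in step 3, and the entry is deleted when the token is removed.

At the end of a period of level $l$, the rows in that list become the set $A^l$, replacing the previous one, and the list is emptied. All the $A^l$ are initially empty. The pool of each epoch is $\{1\}\cup\bigcup_lA^l$.

A list holds at most $20K$ entries after each stage, and any excess is discarded. Each entry and each penalty takes $O(\ln N)$ bits. The total memory is $O(K\ln^2N)$ bits.

Steps 1 and 2 are a rounded form of the implicit exploration rule analysed by Neu (2015). The first probability in step 3 is a normalization of the kind used by Poznyak and Najim (2001). Dyadic pools, and observing an action before using it, appear in Peng and Rubinstein (2023). Using a random sample to limit the number of violated constraints goes back to Clarkson (1995).

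## 5. Convergence analysis

**Theorem 2 — Open state:** If $M\ge C\varepsilon^{-2}\ln N\ln N'$, then

$$T_{\rm open}\le\exp\{C\varepsilon^{-2}\ln N\ln N'\}.$$

**Proof:** Use the algorithm of §4.1. Draw $k$ rows independently from an optimal strategy. By Hoeffding's inequality, their mean pay-off against a given column is below $v^*-\varepsilon$ with probability at most $N'^{-2}$. So some tuple guarantees $v^*-\varepsilon$ against every column. This is the argument of Althöfer, Lipton and Young.

By the Azuma–Hoeffding inequality, an epoch played with this tuple averages less than $v^*-2\varepsilon$ with probability at most $\varepsilon/D$. With probability at least $1-\varepsilon$ this never happens in the cycle. In that case the level is lowered only when $a>v^*-2\varepsilon$, and every successful epoch averages at least $v^*-4\varepsilon$.

No epoch fails at level zero, so at most $N^k/\varepsilon=\varepsilon D$ epochs fail. The expected total over the first $t$ stages of a cycle is thus at least

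$$t(v^*-5\varepsilon)-(\varepsilon D+1)B .$$

For $n\ge DB$, at most $2n/(DB)$ cycles have begun, and so $E\Phi_n\ge v^*-9\varepsilon$. Running the algorithm with the parameter $1/\lceil9/\varepsilon\rceil$ gives (1). □

**Theorem 3 — Concealed state:** If $C\varepsilon^{-2}\ln^6N'\le M\le N$, then

$$T_{\rm conc}\le CN^2/\varepsilon .$$

**Proof:** We analyse one cycle of the algorithm of §4.2, conditionally on everything before it. We first allow lists of unlimited length.

Let $A_e$ be the pool of epoch $e$. Let $Q_t(i)$ be the height of stack $i$ after stage $t$, and $Q^e(i)$ its height at the start of epoch $e$. Put

$$u_t=\sum_ip_t(i)v_{ij_t},\qquad\alpha_e(i)=\frac1B\sum_{t\in\text{epoch }e}(v_{ij_t}-u_t),\qquad x_e(i)=(\alpha_e(i)-8\varepsilon)_+ .$$

In steps 1 and 2 below, expectations are conditional on the past and on $j_t$.

*Step 1: the stacks follow the advantages.* Let $d_t(i)$ be the indicator that row $i$ receives a token, minus the indicator of the removal signal. Then

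$$Q_t(i)=(Q_{t-1}(i)+d_t(i))_+,\qquad Ed_t(i)=\eta(v_{ij_t}-u_t-12\varepsilon),\qquad Ed_t(i)^2\le3\eta .$$

Hence $Ee^{\pm\varepsilon d_t(i)}\le\exp\{\pm\varepsilon Ed_t(i)+3\varepsilon^2\eta\}$. By Markov's inequality, outside an event of probability $2N^7e^{-\Lambda}$,

$$\left|\sum_{s<r\le t}\left[d_r(i)-\eta(v_{ij_r}-u_r-12\varepsilon)\right]\right|\le3\varepsilon\eta(t-s)+w \tag{8}$$

for all $i$ and all $s<t$.

*Step 2: rows in the pool have little advantage.* Write $p=p_t(i_t)$ and

$$\zeta_t=(1-b_t)\frac{p-\eta}{p+2\eta}\in[0,1].$$

Then $E\zeta_t\ge1-u_t-3\varepsilon$. We have $r_t(i_t)\ge p-\eta$, and $1-e^{-a}\ge a/(1+a)$ for $a\ge0$. So $\ln\sum_{i\in A_e}e^{-\eta G(i)}$ decreases at stage $t$ by at least $\eta(\zeta_t-\varepsilon)$, where $\varepsilon$ accounts for the rounding. Since $\eta^{-1}\ln N\le\Lambda/\eta=\varepsilon B$, at the end of the epoch

$$\sum_t\zeta_t\le G(i)+2\varepsilon B\qquad(i\in A_e).$$

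Because $e^{\eta/(p+\eta)}\le1+\eta/p$, the increment $\Delta G(i)$ satisfies $Ee^{\eta\Delta G(i)}\le e^{\eta(1-v_{ij_t})}$. By the Markov and Azuma–Hoeffding inequalities, each of the bounds

$$G(i)\le\sum_t(1-v_{ij_t})+\varepsilon B,\qquad\sum_t\zeta_t\ge\sum_t(1-u_t)-4\varepsilon B$$

fails with probability at most $e^{-\Lambda}$. Thus, outside an event of probability $2N^2e^{-\Lambda}$,

$$\alpha_e(i)\le7\varepsilon\qquad\text{for all }e\text{ and all }i\in A_e. \tag{9}$$

*Step 3: the pool represents the stacks.* The *record* up to stage $t$ consists of the actions, pay-offs, mixed strategies and all the automaton's coin tosses except the marks. It determines the stacks. A mark affects play only after its period has ended, and the opponent does not see it. Hence, given the record up to stage $t$, the level-$l$ marks in the period containing $t$ are still independent with probability $\theta$. This is the only use of concealment.

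For $k\ge1$, let $\mathcal W_k$ consist of the singletons and the sets $\{i:(Vq)_i>a\}$, where $a$ is real and $q$ is an average of $k$ pure strategies. Then $|\mathcal W_k|\le3N(N')^k$.

Fix a period and a set $W\in\mathcal W_k$. Consider the tokens of rows in $W$ that are created in the period and survive to its end. The probability that there are at least $k\Lambda/\theta$ of them, and none is marked at the level of the period, is at most $e^{-k\Lambda}$. There are at most $2N$ complete periods. Summing over periods, sets and $k$ gives a total of at most $12N^2N'e^{-\Lambda}$.

The binary expansion of $e-1$ splits the first $e-1$ epochs into at most $\Lambda$ periods. Each of them is the last completed period of its level. Outside the event just estimated, it follows that

$$W\in\mathcal W_k,\quad W\cap A_e=\emptyset\quad\Longrightarrow\quad\sum_{i\in W}Q^e(i)\le k\Lambda^2/\theta. \tag{10}$$

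Assume (8)–(10) from here to the end of step 4. Let $q_e$ be the empirical distribution of the columns in epoch $e$, and let $0<\lambda\le1$. By Hoeffding's inequality, some average $q$ of $k=\lfloor\Lambda/\lambda^2\rfloor$ pure strategies satisfies $\|Vq-Vq_e\|_\infty\le\lambda/2$.

Let $\bar u_e$ be the mean of $u_t$ over the epoch. The set $\{i:(Vq)_i>\bar u_e+7\varepsilon+\lambda/2\}$ misses $A_e$ by (9), and it contains every row with $\alpha_e(i)>7\varepsilon+\lambda$. By (10), those rows hold at most $\Lambda^3/(\theta\lambda^2)$ tokens at the start of the epoch. Integrating over $\lambda\in[\varepsilon,1]$ gives

$$\sum_iQ^e(i)\,x_e(i)\le\frac{\Lambda^3}{\theta\varepsilon}. \tag{11}$$

*Step 4: the stacks stay low.* Let stage $t$ lie in epoch $e$, and suppose that $Q_t(i)>a+3w$ with $a\ge0$. We claim that, for some $\nu\ge1$,

$$Q^{e-f}(i)>a\quad(1\le f\le\nu),\qquad\sum_{f=1}^{\nu}x_{e-f}(i)>\varepsilon\nu. \tag{12}$$

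Let $s<t$ be the last time with $Q_s(i)\le a$. The stack is non-empty after each of the stages $s+1,\dots,t$, so (8) gives

$$3w<Q_t(i)-Q_s(i)\le w+\eta\sum_{s<r\le t}(v_{ij_r}-u_r-9\varepsilon).$$

The epochs containing $s+1$ and $t$ contribute at most $w$ each to the last term. An epoch $e'$ strictly between them contributes at most $w(x_{e'}(i)-\varepsilon)$, and it starts with $Q^{e'}(i)>a$. These intermediate contributions must have a positive sum. This proves (12).

First take $a=\Lambda^2/\theta$. By (10) for singletons, $Q^{e-f}(i)>a$ implies $i\in A_{e-f}$. Then $x_{e-f}(i)=0$ by (9), so (12) is impossible. Therefore

$$Q_t(i)\le\Lambda^2/\theta+3w\qquad\text{for all }t\text{ and }i. \tag{13}$$

Next, when $Q_t(i)>6w$, take $a=Q_t(i)/2$ in (12) and use $1/\nu\le1/f$. In all cases we obtain

$$Q_t(i)\le6w+\frac2\varepsilon\sum_{f=1}^{e-1}\frac{Q^{e-f}(i)\,x_{e-f}(i)}f .$$

Summing over $i$ and using (11),

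$$\theta\sum_iQ_t(i)\le6K+\frac{2\Lambda^4}{\varepsilon^2}=8K. \tag{14}$$

*Step 5: overflow and pay-off.* Given the record up to stage $t$, the length of a list is binomial, with mean at most $\theta\sum_iQ_t(i)$. The probability that this mean is at most $8K$ while the length exceeds $20K$ is at most $\exp\{8K(\mathrm e-1)-20K\}\le e^{-6K}$.

Add this over stages and levels to the probabilities in steps 1–3. The total is less than $1/N\le\varepsilon$. With probability at least $1-\varepsilon$, therefore, no list overflows, the actual algorithm coincides with the unlimited one, and (8) and (13) hold.

On this event we use $\sum_{r\le t}d_r(i)\le Q_t(i)$ and $B\le N^2/\Lambda^3$ to obtain, for every $i$ and $t$,

$$\sum_{r\le t}(v_{ij_r}-u_r)\le15\varepsilon t+4B+\frac{N^2}\Lambda\le15\varepsilon t+N^2 .$$

Average over $i$ with an optimal strategy, and note that $E\xi_r=Eu_r$. The expected total over the first $t$ stages of a cycle is at least $t(v^*-16\varepsilon)-N^2$.

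For $n\ge N^2/\varepsilon$, at most $2\varepsilon n/N^2$ cycles have begun, so $E\Phi_n\ge v^*-18\varepsilon$. Finally, run the algorithm with the parameter $1/\lceil18/\varepsilon\rceil$. The hypothesis on $M$ ensures both that $K\le N$ and that the memory suffices. □

The three theorems combine as follows.

**Theorem 4 — Optimal adaptation time:** Fix $0<\delta<1$, and let $N$ be sufficiently large in terms of $\delta$. Let $N'\ge N$, $\varepsilon\le2^{-8}$ and

$$C\varepsilon^{-2}\ln N\ln N'\le M\le N^{1-\delta}.$$

Then

$$N^{\,c\delta^2\varepsilon^{-2}\ln N'}\le T_{\rm open}\le N^{\,C\varepsilon^{-2}\ln N'}.$$

If in addition $M\ge C\varepsilon^{-2}\ln^6N'$, then $T_{\rm conc}\le CN^2/\varepsilon$.

**Proof:** Condition (2) holds for large $N$. Moreover $\ln(N/M)\ge\delta\ln N$ and $\ln(N'/M)\ge\delta\ln N'$. Apply theorems 1–3. □

**Corollary 2:** Fix $\varepsilon\le2^{-8}$. Automata with an open state, or with a deterministic update, that achieve (1) in all $N\times N$ games with $n_0$ polynomial in $N$ must have at least $N^{1-o(1)}$ bits.

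**Proof:** An automaton with fewer bits is also an $M$-bit automaton for $M=\lfloor N^{1-\delta}\rfloor$. Apply theorem 1 or corollary 1 for each fixed $\delta$. □

## 6. Conclusion

Against an informed opponent, storing about one number per action, as the Bush–Mosteller scheme does, is essentially necessary for any deterministic update that learns in polynomial time. With an open state and a memory in the range of theorem 4, exhaustive search is optimal up to the constant in the exponent. With a concealed state and fixed accuracy, polylogarithmic memory and quadratic time suffice.

The results are asymptotic, and the constants in §3 are very large. The exact adaptation time for $M=N^{1-o(1)}$ has not been determined. It also remains open whether theorem 1 holds for a computationally efficient opponent, or for a learner who observes the opponent's actions.
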